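\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ec}{\mathcal{E}^{\circ}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{TV}}

\title{Polynomial rates for conditional prediction in semi-parametric state space models with Gaussian measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prediction intervals that are valid given the data are built from the conditional distribution of the hidden state. We study how fast this distribution can be learned in a linear state space model whose whole state is observed in Gaussian noise of known covariance. The state noise has an unknown bounded density with mean zero, light tails and a characteristic function of order $|u|^{-b}$ for some $b>0$. Although deconvolution over such classes has logarithmic rates, we prove that for a random walk state the minimax total variation risk is $n^{-1/4+o(1)}$ for every $b$. Among known transition matrices with spectral radius at most one, a polynomial rate is possible if and only if some power of the matrix is the identity. For the transition matrix $a_nI$ with $1-a_n$ of order $\log\log n/\log n$, and for $b>1$, we find the exact minimax exponent, which is attained without knowing $a_n$. The estimator uses shortest paths in the frequency domain and one linear program.
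\end{abstract}

\section{Introduction}
Since the work of Kalman \cite{Kalman}, state space models have been a standard way to separate a signal from measurement error. The basic example is the local level model, a random walk observed in noise, from which the structural models of Harvey \cite{Harvey} and Durbin and Koopman \cite{DK} are built. Inference on the signal goes through the conditional distribution of the state given all observations. Its quantiles give prediction intervals that are valid for the data at hand, which is the notion of validity stressed by Politis \cite{Politis}.

When the noise distributions are specified, this distribution is computed by the Kalman filter or by its non-Gaussian version (Kitagawa \cite{Kitagawa}). Stoffer and Wall \cite{SW}, Pfeffermann and Tiller \cite{PT} and Rodr\'iguez and Ruiz \cite{RR} developed bootstrap methods that account for estimated parameters in the Kalman filter.

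Less is known when the distribution of the state noise is unknown. Our starting point is Zhang, Wang and Politis \cite{ZWP}. For a stationary model with a known measurement equation, they estimated the transition matrix and the state noise density, and constructed consistent prediction intervals for the state. Their intervals are centered at a linear function of the last observation, and their coverage is averaged over the data. Greenshtein, Mansura and Ritov \cite{GMR} improved the point estimates of the Kalman filter by empirical Bayes methods. De Castro, Gassiat and Le Corff \cite{DGL} estimated filtering distributions of nonparametric hidden Markov models with finitely many states. For continuous states and unknown measurement noise, Gassiat, Le Corff and Leh\'ericy proved consistency \cite{GLL1} and logarithmic rates for the signal density \cite{GLL2}.

The obstacle is deconvolution. Under Gaussian noise, a density of finite smoothness can be estimated only at a logarithmic rate (Carroll and Hall \cite{CH}, Fan \cite{Fan}), and Comte, Dedecker and Taupin \cite{CDT} obtain the same rates for weakly dependent inputs. We are not aware of a polynomial rate for the conditional distribution of the state over such a class of noise densities. Example \ref{ex1} shows that a time series holds more information than marginal deconvolution uses.

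\begin{example}\label{ex1}
Let $X_t=X_{t-1}+\epsilon_t$ and $Y_t=X_t+\eta_t$ with $\eta_t\sim\mathcal N(0,1)$, and let $\phi$ be the characteristic function of $\epsilon_t$. One difference $Y_t-Y_{t-1}$ has characteristic function $\phi(v)e^{-v^2}$. For three consecutive differences, the joint characteristic function satisfies
\[
\Phi(v/2,v,v/2)=\phi(v)\phi(v/2)^2e^{-v^2/2},\qquad \Phi(0,v/2,v/2)=\phi(v/2)^2e^{-v^2/4}.
\]
The ratio determines $\phi(v)$ if $\phi(v/2)\ne0$. The Gaussian exponent has been halved at the price of the factor $\phi(v/2)^2$. With more differences one can climb to $v$ in smaller steps.
\end{example}

How high one can climb depends on the unknown $\phi$. Our main observation is that the filter faces the same limit. Let $w(v)$ be the attenuation along the best climb to $v$. We prove that the filter is sensitive to $\phi(v)$ roughly in proportion to $w(v)$ at most. For a random walk the descent costs as much as the ascent, so the data reveal $\phi(v)$ with error about $n^{-1/2}/w(v)^2$. The resulting error in the filter is about $\min\{w(v),n^{-1/2}/w(v)\}\le n^{-1/4}$, whatever $\phi$ is.

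In this paper the whole state is observed in Gaussian noise of known covariance. The state noise density is unknown, bounded, centered and light tailed, and its characteristic function is $O(|u|^{-b})$ for some $b>0$. We prove the following about the conditional distributions of $X_n$ and $X_{n+1}$ given $Y_1,\dots,Y_n$.
\begin{enumerate}
\item For a random walk in any dimension, the minimax risk is $n^{-1/4+o(1)}$.
\item For a fixed known transition matrix $A$ with spectral radius at most one, a polynomial rate is possible exactly when $A^q=I$ for some $q\ge1$. Thus it is impossible for stationary models, integrated random walks and cycles of irrational period.
\item For $A=a_nI$ with $1-a_n\sim\tau b\log\log n/\log n$ and $b>1$, the minimax risk is $n^{-\varrho(\tau)+o(1)}$, where $\varrho(\tau)$ is explicit and decreases from $1/4$ to $0$. The upper bound does not require knowing $a_n$.
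\end{enumerate}

Section \ref{prelim} gives the notation and assumptions. Section \ref{est} estimates the distribution of the state noise. Section \ref{pred} constructs the prediction intervals and states the minimax results. Section \ref{num} gives some numerical values and section \ref{conc} concludes. The proofs are in the appendix.

\section{Preliminary}\label{prelim}
We observe $Y_1,\dots,Y_n\in\R^d$ from the model
\begin{equation}\label{model}
X_t=AX_{t-1}+\epsilon_t,\qquad Y_t=X_t+\eta_t,\qquad t=1,2,\dots
\end{equation}
A measurement equation $Y_t=BX_t+\eta_t$ with $\eta_t\sim\mathcal N(0,\Pi)$, where $B$ and $\Pi$ are known and non-singular, takes this form with standard normal noise after a linear change of coordinates.

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\|\cdot\|_1$ for the $L_1$ norm and $\F G(u)=\int e^{\ii u^Tx}G(dx)$ for the Fourier transform. The densities of $\epsilon_t$ and $\eta_t$ are $f$ and $f_\eta$, and $\phi=\F f$. For probability measures, $\TV(\pi,\pi')$ is the supremum of $|\pi(\Gamma)-\pi'(\Gamma)|$ over Borel sets $\Gamma$, and $d_K(\pi,\pi')$ is the supremum over half-spaces.

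\medskip\noindent\textbf{Assumptions}

1) The variables $X_0,\epsilon_1,\eta_1,\epsilon_2,\eta_2,\dots$ are independent. $X_0$ and the $\eta_t$ are $\mathcal N(0,I)$, and the $\epsilon_t$ have density $f$.

2) The unknown $f$ belongs to the class $\mathcal D$ of densities with mean zero such that
\[
f\le M,\qquad \int e^{|x|^{1/2}}f(x)\,dx\le M,\qquad |\phi(u)|\le M(1+|u|)^{-b}\quad\text{for all }u.
\]
Here $b>0$, and $M$ is at least a constant $M_0(d,b)$. The restriction on $M$ is used only for lower bounds.

3) One of the following holds.

3.a) (Unit or nearly unit root) $A=aI$, where $a=a_n\in(0,1]$ and $\dfrac{(1-a_n)\log n}{b\log\log n}\to\tau\in[0,\infty)$. We then set $q=1$ and
\begin{equation}\label{rho}
\varrho=\varrho(\tau)=\frac14-\max_{0\le x\le 1/4}\Big(\frac14-x\Big)\tanh(\tau x)>0.
\end{equation}

3.b) (Periodic) $A$ is fixed and $A^q=I$ for an integer $q\ge1$. We then set $\varrho=1/(4\kappa)$, where $\kappa\ge1$ depends only on $A$ and $q$ and is given by lemma \ref{loop}.

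\medskip
Constants $c,C>0$ and $o(1)$ terms may depend on $d,b,M$ and on $A$ or the sequence $(a_n)$. They are uniform over $f\in\mathcal D$. Inequalities are asserted for sufficiently large $n$.

\begin{remark}
Assumption 2) allows discontinuous densities such as the uniform and the centered exponential. It also allows $\phi$ to vanish on open sets or to decay arbitrarily fast. The case $\tau=0$ of 3.a) has $\varrho=1/4$. It contains the random walk and every $a_n$ with $0\le1-a_n=O(1/\log n)$.
\end{remark}

Put $Y_0=0$ and $\eta_0=-X_0$. The residuals
\[
D_t=Y_t-AY_{t-1}=\epsilon_t+\eta_t-A\eta_{t-1},\qquad t\ge1,
\]
are stationary and $1$-dependent, and they carry the same information as the observations.

A \emph{ladder} to $u$ is a finite sequence $s=(s_1,\dots,s_k)$ in $\R^d$ with $s_k=u$. We always set $s_j=0$ for $j\le0$, and define
\begin{gather*}
\En(s)=\frac12\sum_{j=1}^k|s_{j-1}-A^Ts_j|^2,\qquad \Ec(s)=\En(s)+\frac12|s_k|^2,\\
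W(s)=e^{-\En(s)}\prod_{j<k}|\phi(s_j)|,\qquad w(u)=\sup\{W(s):s\text{ is a ladder to }u\}\in(0,1].
\end{gather*}
We call $\En(s)$ the energy and $W(s)$ the weight of $s$. The quantity $\Ec(s)$ includes a final step back to $0$. Adding zeros at the front of $s$ changes none of these quantities. By independence,
\begin{equation}\label{Phi}
\Phi(s):=\E\exp\Big(\ii\sum_{j=1}^ks_j^TD_j\Big)=e^{-\Ec(s)}\prod_{j=1}^k\phi(s_j).
\end{equation}

\section{Semi-parametric estimation of the state noise}\label{est}
Let $L$ be the smallest multiple of $q$ that is at least $\log n\log\log n$, with $q=1$ if assumption 3) is not imposed. Set
\[
U=e^{\sqrt{\log n}},\qquad \nu=U^3/\sqrt n,\qquad \mathcal U=n^{-2}\mathbf Z^d\cap[-U,U]^d .
\]
Fixed powers of $L$ and $U$ are $n^{o(1)}$, and $e^{-cL}$ is smaller than every power of $1/n$.

Cut a ladder $s$ of length $L=mq$ into consecutive blocks $\beta_1,\dots,\beta_m$ of length $q$, and define
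\[
s^+=(\beta_1,\dots,\beta_{m-1},\beta_m,\beta_{m-1},\dots,\beta_1).
\]
Obtain $s^-$ from $s^+$ by replacing the entries in positions $q,2q,\dots,mq$ with $0,s_q,\dots,s_{(m-1)q}$. Up to order, the entries of $s^-$ are those of $s^+$ with one copy of $s_L$ changed to $0$. So \eqref{Phi} gives
\begin{equation}\label{ratio}
e^{\Ec(s^+)}\Phi(s^+)=\phi(s_L)\,e^{\Ec(s^-)}\Phi(s^-).
\end{equation}
For $\sigma\in\mathcal U^{2L-q}$ we estimate $\Phi(\sigma)$ from independent blocks in the first half of the sample:
\[
\widehat\Phi(\sigma)=\frac1N\sum_{l=1}^N\exp\Big(\ii\sum_{j=1}^{2L-q}\sigma_j^TD_{2Ll+j}\Big),\qquad N=\Big\lfloor\frac n{5L}\Big\rfloor.
\]
The best ladder to use in \eqref{ratio} depends on $\phi$. Algorithm \ref{alg} learns it one entry at a time, by maintaining a lower confidence bound $\ell$ for $|\phi|$.

\begin{algo}[Estimating the distribution of the state noise]\label{alg}\leavevmode
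\begin{enumerate}
\item Set $\ell(0)=1$ and $\ell(v)=0$ for the other $v\in\mathcal U$.
\item Repeat the following sweep $L$ times. For each $v\in\mathcal U$, find a ladder $s\in\mathcal U^L$ to $v$ that maximizes $e^{-\En(s)}\prod_{j<L}\ell(s_j)$. With $\widehat P^\pm=e^{\Ec(s^\pm)}\widehat\Phi(s^\pm)$, set
\[
\widetilde\phi(v)=\widehat P^+/\widehat P^-,\qquad r(v)=\nu\big(e^{\Ec(s^+)}+e^{\Ec(s^-)}\big)/|\widehat P^-|.
\]
If $\widehat P^-=0$, set $\widetilde\phi(v)=0$ and $r(v)=\infty$. At the end of the sweep, replace each $\ell(v)$ by $\max\{\ell(v),|\widetilde\phi(v)|-r(v)\}$.
\item Return a probability measure $\widehat G$ on $\mathcal U$ such that, for all $v\in\mathcal U$, the real and imaginary parts of $\F\widehat G(v)-\widetilde\phi(v)$ are at most $r(v)+\nu$ in absolute value. If there is none, return the point mass at $0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm1}
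Suppose assumptions 1) to 3) hold and $A$ is known. With probability at least $1-1/n$,
\begin{equation}\label{main1}
|\F\widehat G(u)-\phi(u)|\le\frac{n^{-\varrho+o(1)}}{w(u)}\qquad\text{for all }u\in\R^d.
\end{equation}
\end{theorem}

\begin{remark}
Step 2 consists of shortest path problems and step 3 is a linear program, all of size polynomial in $n$ for fixed $d$. The algorithm does not use $b$, $M$ or $\tau$. Identifying a latent distribution from a joint characteristic function goes back to Kotlarski \cite{Kotlarski}. Recovering high frequencies recursively from lower ones is known as frequency marching in bispectrum inversion \cite{Bendory}. Here the route is chosen from the data.
\end{remark}

\section{Prediction intervals for state vectors}\label{pred}
Let $Z_n=X_n$ (filtering) or $Z_n=X_{n+1}$ (prediction), and let $\pi_n$ be the true conditional distribution of $Z_n$ given $Y_1,\dots,Y_n$.

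\begin{definition}[Minimax risk]
For $\mathsf d=\TV$ or $\mathsf d=d_K$, let
\[
\mathcal R_n=\inf_{\widehat\pi}\sup_{f\in\mathcal D}\E\,\mathsf d(\widehat\pi,\pi_n).
\]
The infimum is over probability measures $\widehat\pi$ computed from $Y_1,\dots,Y_n$, $A$, $b$ and $M$.
\end{definition}

Write $\xi_t=X_t-Y_t=-\eta_t$ and $\zeta_{t+1}=X_{t+1}-AY_t=A\xi_t+\epsilon_{t+1}$. Given a probability measure $G$, consider model \eqref{model} with state noise distribution $G$. For $Z_n=X_n$, let $\pi_n^G$ be the conditional distribution of $\xi_n$ given $D_{n-L+1},\dots,D_n$ in that model, translated by $Y_n$. For $Z_n=X_{n+1}$, use $\zeta_{n+1}$ and translate by $AY_n$. In other words, $\pi_n^G$ is the output of the Bayes filter with noise distribution $G$, restarted at time $n-L$ from $\mathcal N(Y_{n-L},I)$.

Our estimator is $\widehat\pi_n=\pi_n^{\widehat G}$. The next lemma shows that the weighted accuracy in \eqref{main1} is enough for the filter.

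\begin{lemma}\label{sens}
Suppose assumptions 1) to 3) hold. Let $G$ be a non-random probability measure on $[-U,U]^d$ with $|\F G(u)-\phi(u)|\le\gamma/w(u)$ for all $u$. Then for each $\delta\in(0,1)$,
\[
\E\,\TV(\pi_n^G,\pi_n^f)\le C_\delta L\,U^{C_\delta}\gamma^{1-\delta}.
\]
\end{lemma}

\begin{theorem}\label{thm2}
Suppose assumptions 1) to 3) hold and $A$ is known. For both choices of $Z_n$,
\[
\sup_{f\in\mathcal D}\E\,\TV(\widehat\pi_n,\pi_n)\le n^{-\varrho+o(1)}.
\]
Under 3.a), the bound remains true if $a$ is unknown and is replaced throughout the procedure by
\[
\widehat a=\sum_{3\le t\le n/2}Y_t^TY_{t-2}\Big/\sum_{3\le t\le n/2}Y_{t-1}^TY_{t-2},\quad\text{truncated to }[1/2,1].
\]
\end{theorem}

The estimator $\widehat a$ is a scalar version of the estimator of $A$ in \cite{ZWP}. Convolution with $f_\eta$ extends the bound to the conditional distribution of $Y_{n+1}$.

\begin{corollary}\label{cor}
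Under the assumptions of theorem \ref{thm2}, let $\Gamma$ be any Borel set computed from the observations with $\widehat\pi_n(\Gamma)=1-\alpha$. Then
\[
\sup_{f\in\mathcal D}\E\,\big|Prob(Z_n\in\Gamma\mid Y_1,\dots,Y_n)-(1-\alpha)\big|\le n^{-\varrho+o(1)}.
\]
If $\Gamma$ has the smallest volume among such sets, its volume is at most that of every set whose true conditional coverage is at least $1-\alpha+\TV(\widehat\pi_n,\pi_n)$.
\end{corollary}

Our last theorem shows that the exponent \eqref{rho} is sharp and that periodicity is necessary.

\begin{theorem}\label{thm3}
Suppose assumptions 1) and 2) hold. The following statements hold for both choices of $Z_n$ and both distances.
\begin{enumerate}
\item Under 3.a), if $\tau=0$ or $b>1$, then $\mathcal R_n=n^{-\varrho(\tau)+o(1)}$. In particular, $\mathcal R_n=n^{-1/4+o(1)}$ for $A=I$ and every $b>0$.
\item Let $A$ be fixed, with spectral radius at most one. If $A^q=I$ for some $q\ge1$, then $\mathcal R_n=O(n^{-c})$ for some $c>0$. Otherwise $n^c\mathcal R_n\to\infty$ for every $c>0$. When the spectral radius is less than one, this last conclusion also holds if $X_0$ has the stationary distribution.
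\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds concern the conditional distribution as a whole. In the distance $d_K$, this means one-sided intervals at all levels together. We do not claim a lower bound for an interval at a single nominal level.
\end{remark}

\section{Numerical illustration}\label{num}
The values in this section come from the formulas above. The tuning sequences of section \ref{est} were chosen to simplify the proofs, and we have not studied the finite sample behavior of algorithm \ref{alg}.

Take $d=1$, $A=1$ and Laplace state noise of variance one, so that $\phi(u)=(1+u^2/2)^{-1}$. A single residual corresponds to a ladder with one entry. At frequency $6$ its weight is $e^{-18}\approx1.5\times10^{-8}$, while the ladder $(2,4,6)$ has weight $e^{-6}/27\approx9.2\times10^{-5}$.

Table \ref{tab} shows how the exponent falls as the root moves away from one. For $a<1$, the descent from a frequency $v$ costs $(1-a^2)|v|^2/2$ more energy than the ascent. The filter can therefore depend on frequencies that the data do not reveal.

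\begin{table}[htbp]
\centering
\caption{The exponent $\varrho(\tau)$ in \eqref{rho}}\label{tab}
\begin{tabular}{l|ccccccc}
\hline\hline
$\tau$&0&1&2&5&10&20&50\\
$\varrho(\tau)$&0.250&0.234&0.219&0.180&0.135&0.090&0.047\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conc}
Under assumptions 1) and 2), the dynamics decide whether the conditional distribution of the state can be learned at a polynomial rate. Among non-explosive transition matrices this is possible exactly for the periodic ones, and for a random walk the exponent is $1/4$ regardless of smoothness. We have not determined the sharp exponent for a general periodic matrix. Explosive matrices, non-Gaussian measurement noise and states of larger dimension than the observations are also outside our results.

\appendix
\section{Proof of theorem \ref{thm1}}
We first compare the cost of a round trip with the cost of the ascent. For a ladder $s$ of length $L$, put
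\[
V(s)=\exp\big(-\max\{\Ec(s^+),\Ec(s^-)\}\big)\prod_{j<L}|\phi(s_j)|^2 .
\]

\begin{lemma}\label{loop}
Under 3.b) there is $\kappa\ge1$, depending only on $A$ and $q$, such that $\Ec(s^\pm)\le2\kappa\En(s)$. Under assumptions 2) and 3), uniformly over ladders of length $L$ with $W(s)\ge n^{-\varrho}$,
\begin{equation}\label{VW}
V(s)\ge n^{\varrho-1/2-o(1)}W(s).
\end{equation}
\end{lemma}

\begin{proof}
Suppose 3.b) holds, and put $h_j=s_{j-1}-A^Ts_j$. Since $A^q=I$,
\[
s_{j-q}-s_j=\sum_{l=0}^{q-1}(A^T)^lh_{j-q+1+l},\qquad\text{so}\qquad\sum_{j\le L}|s_j-s_{j-q}|^2\le C\En(s).
\]
The steps of $(0,s^+,0)$ are the $h_j$, each used at most twice, and the steps between descending blocks,
\[
s_{iq}-A^Ts_{(i-2)q+1}=(s_{iq}-s_{(i-2)q})+h_{(i-2)q+1},\qquad 1\le i\le L/q.
\]
Hence $\Ec(s^+)\le C\En(s)$. Also $\sum_j|s^+_j-s^-_j|^2\le C\En(s)$, so $\Ec(s^-)\le C\En(s)$. This defines $\kappa$ and gives $V\ge W^{2\kappa}$. If $W\ge n^{-\varrho}$ with $\varrho=1/(4\kappa)$, then $W^{2\kappa-1}\ge n^{\varrho-1/2}$, which proves \eqref{VW}.

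Now suppose 3.a) holds. Any ladder of length $k$ satisfies, for $0\le l\le k$,
\begin{gather}
\frac12\sum_{j=1}^k|s_j-as_{j-1}|^2=\En(s)+\frac{1-a^2}2|s_k|^2,\label{rev}\\
\frac{1-a^2}2\,|s_k-a^{-l}s_{k-l}|^2\le(a^{-2l}-1)\,\En(s).\label{CS}
\end{gather}
The first follows by expanding the squares. The second is the Cauchy--Schwarz inequality for $s_k-a^{-l}s_{k-l}=\sum_{j>k-l}a^{-(k-j+1)}(as_j-s_{j-1})$.

Next, \eqref{rho} says that $\varrho$ is the minimum of $x+(1/2-2x)/(1+e^{2\tau x})$ over $[0,1/4]$. Rearranging gives
\begin{equation}\label{key}
y\,(e^{2\tau x}-1)\le\tfrac12-2\varrho\qquad\text{whenever }x,y\ge0\text{ and }x+y\le\varrho.
\end{equation}
Equality holds when $x$ is a minimizer $x_*$ and $y=\varrho-x_*$.

For any sequence $\sigma$ extended by zeros, $2\Ec(\sigma)=a\sum_j|\sigma_j-\sigma_{j+1}|^2+(1-a)^2\sum_j|\sigma_j|^2$. Since $s^-=(0,s_1,\dots,s_{L-1},s_{L-1},\dots,s_1)$, it follows that $\Ec(s^-)\le\Ec(s^+)$. By \eqref{rev},
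\[
V(s)=W(s)^2\exp\big(-(1-a^2)|s_L|^2/2\big).
\]
Write $\prod_{j<L}|\phi(s_j)|=n^{-x}$ and $\En(s)=y\log n$, so that $x+y\le\varrho$. Fix $\delta\in(0,1)$ and put $R=(\log n)^{1-\delta}$. Let $L-l\ge0$ be the last index with $|s_{L-l}|\le R$. Assumption 2) gives $(l-1)\log(R^b/M)\le x\log n$, and hence $a^{-2l}\le e^{2\tau x/(1-\delta)}+o(1)$. Since $(1-a^2)R^2=o(\log n)$, \eqref{CS} gives
\[
(1-a^2)|s_L|^2/2\le\big(y(e^{2\tau x/(1-\delta)}-1)+o(1)\big)\log n .
\]
As $\delta$ is arbitrary, \eqref{key} bounds the left side by $(1/2-2\varrho+o(1))\log n$. Together with $W(s)\ge n^{-\varrho}$, this proves \eqref{VW}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm1}]
\emph{Step 1: the confidence bounds.} By Hoeffding's inequality, the event
\begin{equation}\label{good}
|\widehat\Phi(\sigma)-\Phi(\sigma)|\le\nu/2\quad\text{for all }\sigma\in\mathcal U^{2L-q}
\end{equation}
fails with probability at most $4|\mathcal U|^{2L}e^{-N\nu^2/16}\le1/n$. The rest of the proof is deterministic, and uses \eqref{good} only with $\nu$ in place of $\nu/2$.

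By \eqref{ratio}, $|\widetilde\phi(v)-\phi(v)|\le r(v)$ in every sweep. Hence $\ell\le|\phi|$ at all times. Each $s_j$ with $j<L$ is used at most twice in $s^-$, so $|e^{\Ec(s^-)}\Phi(s^-)|\ge\prod_{j<L}|\phi(s_j)|^2$. Thus $r(v)\le4\nu/V(s)$ whenever the chosen ladder has $V(s)\ge2\nu$. Fix a small $\delta>0$. By lemma \ref{loop}, the chosen ladder satisfies
\begin{equation}\label{rad}
W(s)\ge\tfrac12n^{-\varrho+\delta}\quad\Longrightarrow\quad r(v)\le n^{-\varrho+\delta/2}/W(s).
\end{equation}

\emph{Step 2: a good ladder on the grid.} Let $w(u)\ge n^{-\varrho+2\delta}$, and take a ladder to $u$ of weight at least $w(u)/2$. Choose a constant $R_0$ such that $|\phi(v)|\le1/2$ for $|v|>R_0$. If some entry has norm at most $R_0$, delete all entries before the last such entry. This loses at most a constant factor in weight. All entries other than the first and last now have $|\phi|\le1/2$, so the length is $O(\log n)$. Add zeros at the front to reach length $L$.

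Each step has norm at most $\sqrt{2\log n}$, and $\max_{l\le L}\|A^{-l}\|\le e^{C(\log\log n)^2}$. So every entry has norm less than $U/2$. Moreover, $\phi$ is Lipschitz and each factor $|\phi(s_j)|$ of the weight is at least $n^{-1/4}$. Rounding the entries to $\mathcal U$ therefore changes the weight by a factor $1+o(1)$. We obtain $s^*\in\mathcal U^L$ with
\[
|s_L^*-u|\le\sqrt d\,n^{-2},\qquad W(s^*)\ge c\,w(u)\ge n^{-\varrho+\delta}.
\]

\emph{Step 3: the sweeps.} Let $\omega_j$ be the weight of $(s_1^*,\dots,s_j^*)$, so that $\omega_j\ge W(s^*)$. Suppose that before sweep $j$,
\[
\ell(s_i^*)\ge\Big(1-\frac1{2L}\Big)|\phi(s_i^*)|\qquad\text{for all }i<j.
\]
This is vacuous for $j=1$. The ladder $(0,\dots,0,s_1^*,\dots,s_j^*)$ then has objective value at least $\omega_j/2$. Since $\ell\le|\phi|$, the ladder chosen for $s_j^*$ has weight at least $\omega_j/2$, and \eqref{rad} gives $r(s_j^*)\le2n^{-\varrho+\delta/2}/\omega_j$.

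If $j<L$, then $\omega_j|\phi(s_j^*)|\ge W(s^*)$, so $r(s_j^*)\le2n^{-\delta/2}|\phi(s_j^*)|$. After the update, $\ell(s_j^*)\ge|\phi(s_j^*)|-2r(s_j^*)$, which continues the induction. In the last sweep we get $r(s_L^*)\le Cn^{-\varrho+\delta/2}/w(u)$.

\emph{Step 4: the linear program.} Rounding $\epsilon_1$ to the nearest point of $\mathcal U$ changes its characteristic function on $\mathcal U$ by at most $dUn^{-2}+2Prob(|\epsilon_1|>U)\le\nu$. So the program is feasible, and $|\F\widehat G-\phi|\le3(r+\nu)$ on $\mathcal U$. Both transforms are $CU$-Lipschitz. Applying the bound at $s_L^*$ gives $|\F\widehat G(u)-\phi(u)|\le2n^{-\varrho+2\delta}/w(u)$. This inequality is trivial when $w(u)<n^{-\varrho+2\delta}$. Since $\delta$ is arbitrary, \eqref{main1} follows.
\end{proof}

\section{Proofs of the upper bounds in section \ref{pred}}
\begin{proof}[Proof of lemma \ref{sens}]
We use the decomposition into unit frequency cubes familiar from modulation spaces \cite{Gr}. It suffices to prove the bound with exponent $1-4\delta$ for $0<\delta<1/4$.

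\emph{Step 1: the filter as a product of operators.} The following operators act on the last argument $x\in\R^d$ of an integrable function:
\[
(\mathsf Ap)(x)=\frac{p(A^{-1}x)}{|\det A|},\qquad \mathsf C_Gp=G*p,\qquad(\mathsf Op)(y,x)=f_\eta(x)p(x+y).
\]
The operator $\mathsf O$ adds a new argument $y$. All three are contractions in $L_1$. Since $\zeta_t=A\xi_{t-1}+\epsilon_t$ and $D_t=\zeta_t-\xi_t$, the joint density of $(D_1,\dots,D_L,\xi_L)$ under $G$ is $(\mathsf{O}\mathsf C_G\mathsf A)^Lf_\eta$. Applying $\mathsf C_G\mathsf A$ once more gives the density of $(D_1,\dots,D_L,\zeta_{L+1})$.

Let $p_t=\mathsf A(\mathsf O\mathsf C_f\mathsf A)^tf_\eta$. The expected total variation distance between two conditional distributions is at most the $L_1$ distance between the joint densities. Replacing $\mathsf C_f$ by $\mathsf C_G$ one factor at a time, we get
\begin{equation}\label{tele}
\E\,\TV(\pi_n^G,\pi_n^f)\le\sum_{t=0}^L\|(\mathsf C_G-\mathsf C_f)p_t\|_1.
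\end{equation}

\emph{Step 2: bounds on frequency cubes.} For $i,j\in\mathbf Z^d$, let $Q_j=j+[-1,1]^d$ and
\[
m_i=\max_{Q_i}|\phi|,\qquad w_j=\inf_{Q_j}w,\qquad\psi_{ji}=e^{-|A^Tj-i|^2/2}.
\]
For $u\in Q_j$ and $v\in Q_i$ we have $c_\delta\psi_{ji}^{1+\delta}\le e^{-|A^Tu-v|^2/2}\le C_\delta\psi_{ji}^{1-\delta/2}$. The definition of $w$ gives
\begin{equation}\label{bell}
w(u)=\sup_v\,w(v)|\phi(v)|e^{-|A^Tu-v|^2/2}.
\end{equation}
Taking $v=0$, or $v$ a maximizer of $|\phi|$ on $Q_i$, yields
\begin{equation}\label{wlow}
w_j\ge c_\delta\psi_{j0}^{1+\delta},\qquad w_j\ge c_\delta\,w_im_i\psi_{ji}^{1+\delta}.
\end{equation}
By \eqref{bell} and assumption 2), a bound $w(u)\le C(1+|u|)^{-p}$ implies $w(u)\le C'(1+|u|)^{-p-b}$. Starting from $p=0$, we see that $w$ decays faster than every power, uniformly in $f$ and $n$. In particular, every positive power of $w_j$ has a bounded sum over $j$.

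Choose translates $\chi_j=\chi(\cdot-j)$ of a smooth function, supported in $Q_j$, with $\sum_j\chi_j^3=1$. Let $\mathsf P_j$ multiply the Fourier transform in $x$ by $\chi_j$. These operators are uniformly bounded on $L_1$.

If $F$ is smooth and supported in a cube of side $2$ in $\R^d$ or $\R^{2d}$, integration by parts gives $|\F^{-1}F(x)|\le C_K\min\{\|F\|_\infty,\|F\|_{C^K}(1+|x|)^{-K}\}$. Taking a weighted geometric mean, with $K>2d/\delta$, gives
\begin{equation}\label{interp}
\|\F^{-1}F\|_1\le C_\delta\|F\|_\infty^{1-\delta}\|F\|_{C^K}^\delta.
\end{equation}
The Fourier transform of $\mathsf P_j\mathsf A\mathsf O\mathsf P_ip$ in $(y,x)$, at the point $(v,u)$, is
\[
\chi_j(u)\chi_i(v)e^{-|A^Tu-v|^2/2}\,\F p(v).
\]
So this operator convolves $p$, in the variable $y$, with the inverse transform of the first three factors. Also, each derivative of $\phi$ is bounded by assumption 2). Hence \eqref{interp} gives the operator bounds
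\begin{equation}\label{ops}
\|\mathsf P_j\mathsf A\mathsf O\mathsf P_i\|\le C_\delta\psi_{ji}^{1-\delta},\qquad\|\mathsf P_i\mathsf C_f\|\le C_\delta m_i^{1-\delta}.
\end{equation}

\emph{Step 3: the frequency content of the filter.} We claim that for a constant $C_*$ independent of $t$ and $j$,
\begin{equation}\label{band}
\|\mathsf P_jp_t\|_1\le C_*w_j^{1-3\delta}.
\end{equation}
For $t=0$ this follows from \eqref{interp} and \eqref{wlow}. Also, for any $R$ and all $t$, we have $\|\mathsf P_ip_t\|_1\le C\le C_Rw_i^{1-3\delta}$ when $|i|\le R$.

Assume \eqref{band} at time $t$. Then $\mathsf C_fp_t=\sum_i\mathsf P_i(\mathsf P_i\mathsf C_f)\mathsf P_ip_t$, with absolute convergence in $L_1$. By \eqref{wlow},
\[
(\psi_{ji}m_i)^{1-\delta}w_i^{1-3\delta}\le C_\delta(\psi_{ji}m_i)^\delta w_j^{1-3\delta}.
\]
Since $p_{t+1}=\mathsf A\mathsf O\mathsf C_fp_t$ and $\sum_i\psi_{ji}^\delta\le C_\delta$, \eqref{ops} gives
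\[
\|\mathsf P_jp_{t+1}\|_1\le C_\delta\sum_i(\psi_{ji}m_i)^{1-\delta}\|\mathsf P_ip_t\|_1\le C'_\delta\Big(C_R+C_*\sup_{|i|>R}m_i^\delta\Big)w_j^{1-3\delta}.
\]
Choose $R$ so that $C'_\delta\sup_{|i|>R}m_i^\delta\le1/2$, and then $C_*\ge2C'_\delta C_R$. This proves \eqref{band} by induction.

\emph{Step 4: conclusion.} Derivatives of $\F G$ of order at most $K$ are bounded by $C_KU^K$. Apply \eqref{interp} to $\chi_j^2(\F G-\phi)$, with $4\delta$ in place of $\delta$. Together with \eqref{band}, this gives
\[
\|(\mathsf C_G-\mathsf C_f)p_t\|_1\le C_\delta U^{C_\delta}\sum_j(\gamma/w_j)^{1-4\delta}w_j^{1-3\delta}\le C_\delta U^{C_\delta}\gamma^{1-4\delta}.
\]
The lemma follows from \eqref{tele}.
\end{proof}

We next show that little is lost by restarting the filter. The proof adapts the coupling of two conditional trajectories used by Kleptsyna and Veretennikov \cite{KV} and Douc et al.\ \cite{DFMP}. We write $\mathcal L(\cdot\mid\cdot)$ for a conditional distribution.

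\begin{lemma}\label{forget}
Suppose assumptions 1) and 2) hold. Suppose also that either 3) holds, or $\|A\|\le C$ and $f$ is bounded below by a fixed positive continuous function. Then for $t\ge L$ and every $\sigma$-field $\mathcal H$ between $\sigma(D_{t-L+1},\dots,D_t)$ and $\sigma(D_1,\dots,D_t)$,
\[
\E\,\TV\big(\mathcal L(\eta_t\mid\mathcal H),\mathcal L(\eta_t\mid D_{t-L+1},\dots,D_t)\big)\le Ce^{-cL}.
\]
In particular, $\E\,\TV(\pi_n,\pi_n^f)\le Ce^{-cL}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a local lower bound.} Let $H(z,z',\Delta)$ be the conditional density of $\Delta=(D_1,\dots,D_k)$ given $\eta_0=z$ and $\eta_k=z'$. Then $H\le M^k$. Fix $R$ with $Prob(|\eta_0|>R)\le0.01$. We find constants $k$ and $c_0>0$, and a set $\mathcal G$ with $Prob(\Delta\notin\mathcal G)\le0.01$, such that
\begin{equation}\label{doeb}
H(z,z',\Delta)\ge c_0\qquad\text{for }|z|,|z'|\le R\text{ and }\Delta\in\mathcal G.
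\end{equation}
If $f$ is bounded below as stated, take $k=1$, for which $H=f(D_1-z'+Az)$, and let $\mathcal G$ be a large ball.

Under 3), there is a constant $C_A$ such that, for each fixed $k$ and large $n$, $\|A^j\|\le C_A$ for $|j|\le k$. Let $f_k$ be the density of $T=\sum_{j\le k}A^{k-j}\epsilon_j$. The variable $\epsilon_1-\epsilon_2$ has density at most $M$ and has mass at least $1/2$ in a fixed ball. Hence
\[
1-|\phi(u)|^2=\E\big(1-\cos u^T(\epsilon_1-\epsilon_2)\big)\ge c\min\{|u|^2,1\}.
\]
With assumption 2), this gives $|\phi(u)|\le(1+|u|^2)^{-c}$. So the characteristic function of $T/\sqrt k$ is bounded by $(1+c|u|^2/k)^{-ck}$, which decreases in $k$ and is eventually integrable. The covariance matrix of $T/\sqrt k$ has eigenvalues in $[c,C]$, and the third moments of $\epsilon_j$ are bounded. Fourier inversion and dominated convergence therefore give the local central limit theorem for $T/\sqrt k$, uniformly over $\mathcal D$.

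Put $\Sigma=\sum_{j\le k}A^{k-j}D_j=T+\eta_k-A^k\eta_0$. By Chebyshev's inequality, choose $R_1$ independent of $k$ with $Prob(|\Sigma|>R_1\sqrt k)\le0.005$. By the local limit theorem, we can fix $k\ge2$ and $c_1>0$ such that $f_k(x)\ge c_1$ for $|x|\le R_1\sqrt k+(1+C_A)R$. Let $\mathcal G=\{|\Sigma|\le R_1\sqrt k,\ \max_j|D_j|\le R_2\}$ with $R_2$ large. A change of variables with unit Jacobian gives
\[
H(z,z',\Delta)=\int\prod_{j=1}^kf(e_j)\prod_{j=1}^{k-1}f_\eta(z_j)\,de_1\cdots de_{k-1},
\]
where $z_0=z$, $z_j=D_j-e_j+Az_{j-1}$, and $e_k$ is determined by $z_k=z'$. Without the factors $f_\eta$, the integral equals $f_k(\Sigma-z'+A^kz)\ge c_1$. The region where some $|e_j|>R_3$ contributes at most $CkM\,Prob(|\epsilon_1|>R_3)$ to that integral, which is at most $c_1/2$ for large $R_3$. On the remaining region the factors $f_\eta$ are bounded below. This proves \eqref{doeb}.

\emph{Step 2: coupling.} Let $m=\lfloor L/k\rfloor$. Split the last $km$ residuals up to time $t$ into blocks $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_m)$, and put $\Theta_j=\eta_{t-km+kj}$ for $0\le j\le m$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\boldsymbol\Delta$. With respect to a product of standard normal measures, the conditional density of $(\Theta,\Theta')$ is proportional to $\prod_jK_j$, where
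\[
K_j=H(z_{j-1},z_j,\Delta_j)H(z'_{j-1},z'_j,\Delta_j).
\]
Let $I_j$ indicate that $\Delta_j\in\mathcal G$ and that the four points in $K_j$ have norm at most $R$. Write $K_j=c_0^2I_j+(K_j-c_0^2I_j)$ and expand the product.

A term containing the factor $c_0^2I_j$ is invariant under exchanging $z_i$ and $z_i'$ for all $i\ge j$. It therefore contributes equally to the distributions of $(\Theta_0,\Theta_m)$ and $(\Theta_0,\Theta_m')$. The only other term is at most $(1-c_0^2M^{-2k})^{\sum_jI_j}\prod_jK_j$. Consequently,
\begin{equation}\label{coup}
\E\,\TV\big(\mathcal L(\Theta_m\mid\Theta_0,\boldsymbol\Delta),\mathcal L(\Theta_m\mid\boldsymbol\Delta)\big)\le\E(1-c_0^2M^{-2k})^{\sum_jI_j}.
\end{equation}
Unconditionally, each of $(\Theta_j)$ and $(\Theta'_j)$ is an independent sequence, and $(\Delta_j)$ is $1$-dependent. By Hoeffding's inequality, outside an event of probability $Ce^{-cm}$, each of the conditions $|\Theta_j|>R$, $|\Theta_j'|>R$ and $\Delta_j\notin\mathcal G$ holds for at most $m/10$ indices. Then $\sum_jI_j\ge m/2$. So \eqref{coup} is at most $Ce^{-cm}$.

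Given $(\Theta_0,\boldsymbol\Delta)$, the variable $\eta_t=\Theta_m$ is independent of the earlier residuals. By Jensen's inequality, both distributions in the lemma are within expected distance $Ce^{-cm}$ of $\mathcal L(\eta_t\mid\boldsymbol\Delta)$. The last assertion follows because $X_n=Y_n-\eta_n$ and $X_{n+1}=AX_n+\epsilon_{n+1}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm2}]
The measure $\widehat G$ is independent of $D_{n-L+1},\dots,D_n$. On the event in theorem \ref{thm1}, apply lemma \ref{sens} conditionally on $\widehat G$, and then apply lemma \ref{forget}. For each $\delta\in(0,1)$,
\[
\E\,\TV(\widehat\pi_n,\pi_n)\le n^{-\varrho(1-\delta)+o(1)}+1/n+Ce^{-cL}.
\]
This proves the first assertion.

Now let $a$ be unknown, and put $m=\min\{n,1/(1-a)\}$. We first show that, with probability $1-O(1/n)$,
\begin{equation}\label{ahat}
|\widehat a-a|\big(1+\max_{t\le n}|Y_t|\big)\le L^C/\sqrt n,\qquad\max_{t\le n}|D_t|\le L^C.
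\end{equation}
The $L_p$ norms of the noises are at most $Cp^2$. By Burkholder's inequality, the $L_p$ norm of a martingale is at most $Cp$ times the root of the sum of the squared $L_p$ norms of its increments. With $p=\log n$ and Markov's inequality, this gives the following with probability $1-O(1/n)$: $\max_t|D_t|\le L^C$, $\max_t|Y_t|\le L^C\sqrt m$, and
\[
\Big|\sum_tD_t^TY_{t-2}\Big|+\Big|\sum_t\big(Y_{t-1}^TY_{t-2}-a|X_{t-2}|^2\big)\Big|\le L^C\sqrt{nm}.
\]
Here the sums run over $3\le t\le n/2$, and each is a sum of two martingales.

Let $l=\lceil m/L^2\rceil$. By the Paley--Zygmund inequality, the event $|X_{t+l}-a^lX_t|^2\ge cl$ has probability at least $c$. These events are independent within each residue class of $t$ modulo $l$, and each class has at least $cL^2$ members. Hoeffding's inequality and a union bound give $\sum_t|X_{t-2}|^2\ge cnl\ge cnm/L^2$ with probability $1-O(1/n)$. Before truncation, $\widehat a-a=\sum_tD_t^TY_{t-2}/\sum_tY_{t-1}^TY_{t-2}$. Thus $|\widehat a-a|\le L^C/\sqrt{nm}$, which proves \eqref{ahat}.

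On this event, $\widehat a$ satisfies 3.a) with the same $\tau$, uniformly over the event. For grid sequences of length at most $2L$, replacing $a$ by $\widehat a$ changes the energies, $\Phi$ and $\widehat\Phi$ by at most $L^CU^2/\sqrt n=o(\nu)$. So on the event \eqref{good}, the same bound holds for the model with coefficient $\widehat a$, with $\nu$ in place of $\nu/2$. The weight of $s^*$ changes by a factor $1+o(1)$. The proof of theorem \ref{thm1} therefore gives \eqref{main1} with the true $w$. Since $\widehat G$ still depends only on the first half of the sample, the filter that uses $\widehat G$ and the true $a$ has risk at most $n^{-\varrho+o(1)}$.

It remains to replace $a$ by $\widehat a$ in this filter. Fix values $e_t\in\mathcal U$ of the state noises. Solving $\xi_{t-1}=(\xi_t+D_t-e_t)/a$ backwards gives $\xi_t=\alpha_t\xi_n+\beta_t$ for $n-L\le t\le n$, with $1\le\alpha_t\le U$ and $|\beta_t|\le U^2$. The joint conditional distribution of $\xi_n$ and $(e_t)$ is proportional to
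\[
\exp\Big(-\frac12\sum_t|\alpha_t\xi_n+\beta_t|^2\Big)\,d\xi_n\prod_t\widehat G(de_t).
\]
So the estimated distribution of $Z_n$ is a mixture of normal distributions with variances at least $U^{-3}$. By \eqref{ahat}, replacing $a$ by $\widehat a$, also in the residuals, changes $\alpha_t$, $\beta_t$ and $aY_n$ by at most $U^C/\sqrt n$. The same then holds for the means, the variances and the logarithms of the mixture weights. The change in total variation is at most $U^C/\sqrt n=n^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor}]
The conditional coverage is $\pi_n(\Gamma)$, which differs from $\widehat\pi_n(\Gamma)$ by at most $\TV(\widehat\pi_n,\pi_n)$. For the second assertion, a set with $\pi_n$-mass at least $1-\alpha+\TV(\widehat\pi_n,\pi_n)$ has $\widehat\pi_n$-mass at least $1-\alpha$.
\end{proof}

\section{Proof of theorem \ref{thm3}}
The upper bounds follow from theorem \ref{thm2}. Since $d_K\le\TV$, it suffices to prove the lower bounds for $d_K$. They all come from ladders that are cheap to climb and expensive to climb and descend. Put $\theta=(2\log n)^{-b}$, and let $|\sigma|_0$ be the number of non-zero entries of a sequence $\sigma$.

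\begin{lemma}\label{lower}
Suppose assumptions 1) and 2) hold and $\|A\|\le C$. Let $\gamma>0$ and $0<\beta<1/2$. Suppose that for each large $n$ there is a ladder $s=(s_1,\dots,s_k)$ with the following properties.
\begin{itemize}
\item[(a)] The $2k+1$ points of $S=\{0,\pm s_1,\dots,\pm s_k\}$ have norm at most $\log n$ and mutual distances greater than $2\sqrt d$. Also $k\theta\log\log n\to0$.
\item[(b)] Every finite sequence $\sigma$ in $S$ with an entry $\pm s_k$ satisfies $\theta^{|\sigma|_0}e^{-\Ec(\sigma)}\le n^{-1/2-\gamma}$.
\item[(c)] $\theta^ke^{-\En(s)}\ge n^{-\beta}$.
\end{itemize}
Then there are $f_0,f_1\in\mathcal D$ such that every estimator has $d_K$-risk at least $n^{-\beta-o(1)}$ at one of them.
\end{lemma}

\begin{proof}
\emph{Step 1: two densities.} We construct an even positive density $g$ that extends to an entire function and satisfies
\begin{equation}\label{g}
\operatorname{supp}\F g\subset[-1,1]^d,\qquad g(x)\le Ce^{-2|x|^{1/2}},\qquad|g(x+\ii y)|\le Ce^{C|y|}g(x).
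\end{equation}
Let $g_1$ be the density proportional to $\prod_{l\le d}\prod_{m\ge1}\operatorname{sinc}^2(x_l/(6m^{3/2}))$, where $\operatorname{sinc}z=\sin z/z$. Its Fourier transform is supported in $[-1,1]^d$, because $\sum_m m^{-3/2}<3$. The bound $|\operatorname{sinc}z|\le e^{|\Im z|}\min\{1,1/|z|\}$ gives $|g_1(x+\ii y)|\le C\exp(C|y|-c|x|^{2/3})$. Let $g_2$ be the density proportional to $e^{-2|x|^{1/2}}$, and put $g=g_1*g_2$. Since $|\log g_2(x-z)-\log g_2(x)|\le2|z|^{1/2}$, we have $g\ge cg_2$ and $|g(x+\ii y)|\le Ce^{C|y|}g_2(x)$. This proves \eqref{g}.

For $\iota=0,1$, define
\[
f_\iota(x)=g(x)\Big(1+\theta\sum_{j<k}\cos(s_j^Tx)+\iota\,\theta\cos(s_k^Tx)\Big).
\]
By (a), these are even probability densities between $g/2$ and $3g/2$. Outside $[-1,1]^d$ their Fourier transforms are bounded by $\theta/2$, and they vanish unless $1+|u|\le2\log n$. So $f_\iota\in\mathcal D$ when $M\ge M_0(d,b)$. Moreover, $\F f_\iota(s_j)=\theta/2$ for $j<k$, and $\F f_\iota(s_k)=\iota\theta/2$.

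\emph{Step 2: short blocks have nearly equal densities.} Let $m\le L+1$, and let $p_0,p_1,p_g$ be the densities of $(D_1,\dots,D_m)$ under $f_0,f_1,g$. Then $p_\iota(y)=\E\prod_tf_\iota(y_t-\eta_t+A\eta_{t-1})$. Expanding the cosines writes $p_1-p_0$ as a sum over the sequences $\sigma\in S^m$ that have an entry $\pm s_k$. Put $h_t=\sigma_t-A^T\sigma_{t+1}$ for $0\le t\le m$, with $\sigma_0=\sigma_{m+1}=0$. The term of $\sigma$ has modulus
\begin{align*}
&(\theta/2)^{|\sigma|_0}\Big|\E\,e^{-\ii\sum_th_t^T\eta_t}\prod_tg(y_t-\eta_t+A\eta_{t-1})\Big|\\
&\qquad=(\theta/2)^{|\sigma|_0}e^{-\Ec(\sigma)}\Big|\E\prod_tg\big(y_t-\eta_t+A\eta_{t-1}+\ii(h_t-Ah_{t-1})\big)\Big|,
\end{align*}
where we shifted each Gaussian integration variable $\eta_t$ by $-\ii h_t$.

At most $2|\sigma|_0$ of the $h_t$ are non-zero, and at most $3|\sigma|_0$ factors are shifted. So $C\sum_t|h_t|\le\delta\Ec(\sigma)+C_\delta|\sigma|_0$ for any small $\delta>0$. By \eqref{g}, the term is at most $(C_\delta\theta)^{|\sigma|_0}e^{-(1-\delta)\Ec(\sigma)}p_g(y)$. Using (b),
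\[
\frac{|p_1-p_0|}{p_g}\le n^{-(1/2+\gamma)(1-2\delta)}\sum_{\sigma\in S^m}(C_\delta\theta^{2\delta})^{|\sigma|_0}e^{-\delta\Ec(\sigma)}.
\]
The points of $S$ are separated, so $\sum_{v\in S}e^{-\delta|v-z|^2/2}\le C_\delta$ for every $z$. Summing over $\sigma_1,\sigma_2,\dots$ in turn bounds the last sum by $(1+C_\delta\theta^{2\delta})^m=n^{o(1)}$. Also $p_0\ge(1-k\theta)^mp_g\ge n^{-o(1)}p_g$ by (a). Choosing $\delta$ small, we obtain everywhere
\begin{equation}\label{LR}
|p_1/p_0-1|\le n^{-1/2-\gamma/2}.
\end{equation}

\emph{Step 3: the whole sample cannot distinguish the densities.} Let $P_\iota$ be the distribution of $(D_1,\dots,D_n)$ under $f_\iota$. Let $\widetilde P_\iota$ be its Markov approximation, in which each residual is drawn from its conditional distribution given at most $L$ preceding residuals. The residual $D_{t+1}$ depends on the past only through $\eta_t$. So lemma \ref{forget} gives $\TV(P_\iota,\widetilde P_\iota)\le Cne^{-cL}$.

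We have $d\widetilde P_1/d\widetilde P_0=\prod_t(1+\Lambda_t)$, where the $\Lambda_t$ are martingale differences under $\widetilde P_0$. By \eqref{LR}, $|\Lambda_t|\le3n^{-1/2-\gamma/2}$. Since $\log(1+\Lambda_t)\ge\Lambda_t-\Lambda_t^2$, Azuma's inequality shows that the product is at least $1/2$ outside an event of $\widetilde P_0$-probability $e^{-cn^\gamma}$. By the triangle inequality and lemma \ref{forget}, every estimator satisfies
\begin{equation}\label{two}
\E_0\,d_K(\widehat\pi,\pi_n)+\E_1\,d_K(\widehat\pi,\pi_n)\ge\tfrac12\E_0\,d_K(\pi_n^{f_0},\pi_n^{f_1})-1/n,
\end{equation}
where $\E_\iota$ is expectation under $f_\iota$, and $\pi_n$ is computed under the same density.

\emph{Step 4: the two filters differ.} Condition (c) implies $k=O(\log n/\log\log n)$, so $k\le L$ and $2^{-k}=n^{-o(1)}$. Let $Z_n=X_n$. As in \eqref{Phi},
\begin{equation}\label{test}
\E_\iota\exp\Big(\ii\sum_{j=1}^ks_j^TD_{n-k+j}+\ii s_k^T\xi_n\Big)=\iota\,(\theta/2)^ke^{-\En(s)}.
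\end{equation}
Let $F_\iota$ be the conditional distribution function of $s_k^T\xi_n$ given the last $L$ residuals, under $f_\iota$. Condition on these residuals in \eqref{test}, and use \eqref{LR} to change their distribution. By (c),
\[
\E_0\Big|\int e^{\ii x}\,d(F_1-F_0)(x)\Big|\ge n^{-\beta-o(1)}-n^{-1/2}.
\]
After integration by parts, the modulus of the integral is at most $\int|F_1-F_0|\,dx$. The range $|x|\le L^3$ contributes at most $2L^3d_K(\pi_n^{f_0},\pi_n^{f_1})$. The remaining range has expected contribution at most $Ce^{-cL}$, by \eqref{LR} and the tail assumptions. Hence $\E_0\,d_K(\pi_n^{f_0},\pi_n^{f_1})\ge n^{-\beta-o(1)}$, and \eqref{two} completes the proof.

For $Z_n=X_{n+1}$, use \eqref{test} at time $n+1$. Since $D_{n+1}+\xi_{n+1}=\zeta_{n+1}$, the same argument applies with $\zeta_{n+1}$ in place of $\xi_n$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm3}, part 1]
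Fix a small $\delta>0$. We verify the conditions of lemma \ref{lower} with $\beta=\varrho+2\delta$. All entries lie on the first coordinate axis, and we treat them as real numbers.

If $\tau=0$, take $k=1$ and $s_1^2/2=(1/4+\delta)\log n$. A sequence with a non-zero entry must leave $0$ and return, so $\Ec(\sigma)\ge(1+a^2)s_1^2/2\ge(1/2+\delta)\log n$. Conditions (a) to (c) follow.

Now let $\tau>0$ and $b>1$. The minimizer $x_*$ in \eqref{key} lies in $(0,1/4)$, and $x_*<\varrho$. Put $k=\lceil x_*\log n/(b\log\log n)\rceil$, and define $s$ by
\[
as_j-s_{j-1}=h\,a^{-(k-j+1)},\qquad1\le j\le k,
\]
where $h>0$ is chosen so that $\En(s)=(\varrho-x_*+\delta)\log n$. Then $a^{-k}\to e^{\tau x_*}$, $h$ is of order $\sqrt{\log\log n}$, and $s_j-s_{j-1}\ge h$. Also $s_k=O(hk)=o(\log n)$. Since $b>1$, condition (a) holds. Since $\theta^k=n^{-x_*+o(1)}$, condition (c) holds.

This ladder gives equality in \eqref{CS} with $l=k$. By the equality case of \eqref{key},
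\begin{equation}\label{top}
(1-a^2)s_k^2/2=\big(\tfrac12-2\varrho+\delta'+o(1)\big)\log n,\qquad\delta'=\delta(e^{2\tau x_*}-1)>0.
\end{equation}
It follows that every ladder $s'$ to $\pm s_k$, of any length $k'$, has $\theta^{k'}e^{-\En(s')}\le n^{-\varrho}$. Indeed, otherwise write $\theta^{k'}=n^{-x}$ and $\En(s')=y\log n$, with $x+y\le\varrho$. Then $a^{-2k'}\le e^{2\tau x}+o(1)$. So \eqref{CS} and \eqref{key} bound the left side of \eqref{top} by $(1/2-2\varrho+o(1))\log n$, a contradiction.

Given $\sigma$ as in (b), take a maximal run of non-zero entries that contains an entry $\pm s_k$. Reading from either end of the run to this entry gives two ladders $s'$ and $s''$ to $\pm s_k$. Their lengths add up to at most $|\sigma|_0+1$. By \eqref{rev}, $\Ec(\sigma)\ge\En(s')+\En(s'')+(1-a^2)s_k^2/2$. Therefore
\[
\theta^{|\sigma|_0}e^{-\Ec(\sigma)}\le\theta^{-1}n^{-2\varrho}e^{-(1-a^2)s_k^2/2}=n^{-1/2-\delta'+o(1)}.
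\]
This is (b) with $\gamma=\delta'/2$. Letting $\delta\to0$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm3}, part 2]
Suppose no power of $A$ is the identity, and fix a small $\delta>0$. We construct a ladder $z=(z_1,\dots,z_k)$ and a number $J>0$, both independent of $n$, with three properties:
\begin{itemize}
\item the points $0,\pm z_1,\dots,\pm z_k$ are distinct;
\item every sequence $\sigma$ of these points with an entry $\pm z_k$ has $\Ec(\sigma)\ge J$;
\item $\En(z)\le\delta J$.
\end{itemize}
Then $s=z\sqrt{\log n/J}$ satisfies the conditions of lemma \ref{lower} with $\gamma=1/2$ and $\beta=2\delta$. Since $\delta$ is arbitrary, this proves the lower bound.

If $A$ is singular, take $k=1$, a non-zero $z_1$ with $A^Tz_1=0$, and $J=|z_1|^2/2$.

Otherwise let $T=(A^T)^{-1}$. Its eigenvalues have modulus at least one. A diagonalizable matrix whose eigenvalues are roots of unity has a power equal to $I$, so one of the two cases below applies. In each case $y_j=T^jy_0$ is a real orbit and $\lambda$ is a complex linear functional. Say that $\pm z_j$ has level $j$ and that $0$ has level $0$. The sequence $(\sigma,0)$ must descend from level $k$ to level $0$.

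\emph{Case 1: $T$ has an eigenvalue $\mu$ with $|\mu|>1$, or a non-trivial Jordan block with $|\mu|=1$.} We can arrange that $|\lambda(y_j)|-|\lambda(y_{j-1})|\ge1$ for all $j\ge1$. If $|\mu|>1$, take $\lambda T=\mu\lambda$ and $|\lambda(y_0)|$ large. For a Jordan block, take non-zero $v,v'$ with $Tv=\mu v$ and $Tv'=\mu(v'+v)$, and let $\lambda(v)=1$ and $\lambda(v')=0$. For real $\mu$, take real vectors and $y_0=v'$. For non-real $\mu$, take $y_0=v'+\bar v'$ and also require $\lambda(\bar v)=\lambda(\bar v')=0$. In both situations $|\lambda(y_j)|=j$.

Let $z_j=y_j$, so that $\En(z)=|y_0|^2/2$ for every $k$. A step from level $j$ to level $i<j$ has norm $|y_j\pm y_{i-1}|$ if $i\ge1$, and $|y_j|$ if $i=0$. Applying $\lambda$ shows that this norm is at least $c(j-i)$. Hence the descent has energy at least $c^2k/2$. Take $J=c^2k/2$ with $k$ large.

\emph{Case 2: $T$ has an eigenvalue $\mu$ with $|\mu|=1$ that is not a root of unity.} Take an eigenvector $v$, and let $y_0=v+\bar v$, $\lambda(v)=1$ and $\lambda(\bar v)=0$. The orbit is bounded and $\lambda(y_j)=\mu^j$. Let $z_j=jy_j$. Then $z_{j-1}-A^Tz_j=-y_{j-1}$, so $\En(z)\le Ck$. A step from level $j$ to level $j-m$, with $m\ge1$, has norm at least
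\[
c\,|j\mu^{m+1}\pm(j-m)|\ge c\max\{m,\ j|\mu^{m+1}\pm1|-m\}.
\]
Fix $K\ge1$. No positive power of $\mu$ equals $\pm1$. So for large $k$, the maximum is at least $K$ whenever $j>k/2$ and $m\le K$. Thus every step that descends $m$ levels from a level above $k/2$ has squared norm at least $c^2Km$. These steps descend at least $k/2$ levels in total. Take $J=c^2Kk/4$, choosing first $K$ and then $k$ large.

Finally, let the spectral radius be less than one, and consider the stationary model. Take the densities $f_0,f_1$ constructed above for sample size $2n$. By \eqref{g} and Cauchy's estimate, $\|\nabla f_\iota\|_1\le C\log n$. Under assumption 1), $X_n$ can be coupled to a stationary state with expected distance at most $Ce^{-cn}$. So the distribution of $X_{n+1}$ is within $Ce^{-cn}$ of the stationary one in total variation. The same bound then holds between the distribution of $(Y_{n+1},\dots,Y_{2n},Z_{2n})$ and that of $(Y_1,\dots,Y_n,Z_n)$ in the stationary model.

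By lemma \ref{forget}, conditioning $Z_{2n}$ on the last $n$ observations instead of all $2n$ changes its distribution by at most $Ce^{-cL}$ in expectation. An estimator for the stationary model therefore gives an estimator for sample size $2n$ with the same risks at $f_0$ and $f_1$, up to $O(1/n)$. The lower bound carries over.
\end{proof}
\end{document}
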